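\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{enumitem}\setlist[enumerate]{label={\rm(\roman*)}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\indi}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Who Moves First? A Dynamic Nash Product for Reversible Wars of Attrition}
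\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibrium selection in a stochastic war of attrition between two asymmetric firms. Payoffs are bounded, follower payoffs are supermartingales, and the state is a reversible Markov process with finite symmetrizing measure and compact resolvent, such as a reversible diffusion on a bounded domain of any dimension. We show that the Dirichlet form of the two value functions, a \emph{dynamic Nash product}, is maximized over a class of Markov solutions by a pure equilibrium. We then add an independent Brownian factor that shifts incentives monotonically and whose extreme values settle the roles, for instance by creating a first-mover advantage. For all but countably many values of this factor the maximizer is unique. As the factor slows down, the payoffs of all subgame perfect equilibria in mixed strategies, Markovian or not, converge to that maximizer. The noise in the original state is not assumed to be small.

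\medskip\noindent
\textbf{Keywords:} Stochastic timing games, war of attrition, preemption, equilibrium selection, potential, Dirichlet forms.

\smallskip\noindent
\textbf{JEL subject classification:} C61, C73, D43, L13

\smallskip\noindent
\textbf{MSC2010 subject classification:} 60G40, 31C25, 91A55
\end{abstract}

\section{Introduction}\label{sec:intro}

Two bakeries share a street that supports only one of them. Either could relocate, and each would rather see the other go. The profits from staying and from moving fluctuate, and they differ between the firms. Optimal stopping tells us when a firm should move once it knows that its rival will not. It does not tell us which of the two will move. Typically there is an equilibrium in which the first firm moves, another in which the second does, and further ones in which the role depends on the state or is left to chance.

\citet{ST15} study a symmetric problem of this kind with two stochastic factors. The second factor can turn a second-mover advantage into a first-mover advantage, and they show that this prospect feeds back into the war of attrition that precedes it. They point out that pure equilibria leave the assignment of roles unresolved, and they respond by constructing a symmetric mixed equilibrium. In this paper we show that a second factor can itself assign the roles, even if it moves very slowly, and we identify the rule by which it does so.

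Let $Z$ be the state of the war of attrition. We assume that $Z$ is reversible, with a finite symmetrizing measure $m$ and compact resolvent, that payoffs are bounded, and that follower payoffs are supermartingales. If $Z$ is a diffusion with covariance $a$, the rule is to maximize
\begin{equation}\label{eq:nash}
\int\Bigl(r\,V^1V^2+\tfrac12\nabla V^1\cdot a\nabla V^2\Bigr)\,dm
\end{equation}
over Markov equilibrium value functions $(V^1,V^2)$, where $r$ is the discount rate. The first term is an average Nash product. The second charges for shocks that move the firms' values in opposite directions. Theorem~\ref{thm:max} shows that the maximum is attained by a pure equilibrium. For our main result, Theorem~\ref{thm:select}, we add a Brownian factor $Y$ with volatility $\varepsilon$. Higher values of $Y$ make firm~1 more eager to move and firm~2 less so, and extreme values settle the roles. At all but countably many values of $Y$ the maximizer is unique, and the payoffs of \emph{every} subgame perfect equilibrium in mixed strategies converge to it as $\varepsilon\to0$. The limit depends only on the game played at the current value of $Y$, and not on the way in which $Y$ changes that game.

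Existence of equilibria in stochastic wars of attrition has been studied extensively. With supermartingale follower payoffs, pure equilibria go back to the quasi-variational inequalities of \citet{BF77} and to \citet{Nagai87} and \citet{CL90}; Nagai already works with Dirichlet forms. Without that condition, mixed Markov equilibria exist for linear diffusions \citep{DGM24,CS24}. Multiplicity is documented by \citet{Murto04} and \citet{DGM22}, and \citet{GKK22} discuss the fragility of attrition under asymmetry. Selection has mostly been obtained from incomplete information, as in \citet{AG00} and \citet{Myatt05}.

The closest result is due to \citet{Gie25}, who obtains a unique equilibrium, and thereby a selection, when the costs of fighting depend on a scalar public state and each player surrenders at sufficiently adverse values. That state plays the part of our $Y$, so his setting corresponds to a constant $Z$. Here the game being perturbed is itself a stochastic stopping game, of any dimension and with unrestricted volatility, and the object to be selected is a pair of free boundaries. Section~\ref{sec:example} shows that applying the static rule state by state gives the wrong answer. We know of no earlier use of \eqref{eq:nash} as a potential or as a selection criterion.

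Our method owes much to the theory of coordination games. Contagion from dominance regions is due to \citet{CvD93} and, with Brownian shocks, to \citet{BFP01}. That contagion favours the maximizer of a potential in the sense of \citet{MS96} was shown by \citet{FMP03} for global games; see also \citet{Hof99} on travelling waves. Timing games raise two new difficulties. No potential is given, so one has to be found. Further, stopping is singular and neither the stopping sets nor the value functions need be regular, so the usual conservation law along a front is not directly available. We obtain it as an inequality, using one-sided shifts that avoid any appeal to smooth fit.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:informal} explains the argument informally. The results are stated and proved in Section~\ref{sec:formal}, with the longer proofs deferred to the appendix. Section~\ref{sec:example} solves an example, Section~\ref{sec:symm} returns to symmetric firms, and Section~\ref{sec:concl} concludes.

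\section{A Model with a Fast and a Slow Factor}\label{sec:model}

Each of two firms $i\in\{1,2\}$ can make one move, and $j$ denotes the rival of $i$. The first move ends the game. Firm $i$ then receives $L^i$ if it is the leader, $F^i$ if it is the follower, and $M^i$ if both firms move at once. Payoffs are discounted at rate $r>0$.

\begin{assumption}\label{ass:Z}
$Z$ is a Hunt process on a locally compact separable metric space $E$, with lifetime $\zeta\le\infty$. It is symmetric with respect to a probability measure $m$ of full support, and $Z_0\sim m$. Its Dirichlet form is regular, and the domain $\D$ of that form is compactly embedded in $L^2(m)$.
\end{assumption}

This covers finite reversible Markov chains, reversible Ornstein--Uhlenbeck processes, and reversible uniformly elliptic diffusions with smooth coefficients killed on leaving a bounded domain. We write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(m)$ and for the integral of a function against a measure. With $\mathcal L$ the generator of $Z$, we let $\E$ be the closed form on $\D$ given by $\E(u,v)=\ip{(r-\mathcal L)u}{v}$, and we put $\E(u)=\E(u,u)$. For a diffusion, $\E(V^1,V^2)$ is \eqref{eq:nash}. The resolvent is $Ru(z)=\Ex_z\int_0^\zeta e^{-rt}u(Z_t)\,dt$. All functions of the state, including constants, are taken to vanish from time $\zeta$ on.

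\begin{definition}\label{def:base}
A \emph{base game} $\Gamma$ is given by bounded Borel functions $c_i$ and $f_i\ge0$ on $E$ such that $g_i:=R(f_i-c_i)>0$ on $E$. Its payoffs are
\[
L^i_t=e^{-rt}Rc_i(Z_t),\qquad F^i_t=L^i_t+e^{-rt}g_i(Z_t),\qquad M^i_t=L^i_t+e^{-rt}h_i(Z_t),
\]
where $h_i<g_i$ is bounded and Borel.
\end{definition}

Thus $c_i$ is the cost of delaying the move, which may have either sign, and $g_i$ is the second-mover advantage. The condition $f_i\ge0$ says that $F^i$ is a supermartingale. Adding a martingale to all three payoffs of a firm changes nothing, so $\zeta$ can be read as the arrival at a preemption boundary, where leader and follower values agree.

\begin{remark}\label{rem:ST}
In \citet{ST15}, $Z$ is a pair of correlated geometric Brownian motions. In logarithmic coordinates it has constant drift $b$ and covariance $a$, so it is symmetric with respect to $\exp(2x\cdot a^{-1}b)\,dx$. Suppose that the follower's running cost does not exceed the running cost in duopoly, so that $F$ is a supermartingale. Kill $Z$ when it reaches the preemption region or leaves a large box, and modify $L$ smoothly near the sides of the box so that $F-L$ vanishes there. The result is a base game. The untruncated model is not covered by our assumptions.
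\end{remark}

We now add a second factor. Let $Y$ be a Brownian motion with volatility $\varepsilon>0$, reflected at $0$ and $1$ and independent of $Z$, and let $X=(Z,Y)$. The \emph{perturbed game} is given by bounded Borel functions $c_i,g_i,h_i$ on $E\times[0,1]$ through
\[
L^i_t=\Ex\Bigl[\int_t^\infty e^{-rs}c_i(X_s)\,ds\Bigm|\F_t\Bigr],\qquad F^i_t=L^i_t+e^{-rt}g_i(X_t),\qquad M^i_t=L^i_t+e^{-rt}h_i(X_t).
\]
Here $g_i$ may be negative, which is a first-mover advantage. We require $h_i<g_i$ where $g_i>0$, and $h_i\le0$ elsewhere.

\begin{assumption}\label{ass:Y}\leavevmode
\begin{enumerate}
\item \emph{Monotonicity.} $g_1$ is nonincreasing and $g_2$ is nondecreasing in $y$. For $y<y'$, the functions $c_1(\cdot,y')-c_1(\cdot,y)$ and $c_2(\cdot,y)-c_2(\cdot,y')$ have positive infima.
\item \emph{Attrition.} For $y$ in an open interval $J\subset(0,1)$, freezing $Y$ at $y$ gives a base game $\Gamma_y$. The maps $y\mapsto c_i(\cdot,y)$ and $y\mapsto f_i(\cdot,y)$ are continuous from $J$ to $L^2(m)$.
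\item \emph{Extreme states.} There is $\bar y<1$ such that, on $E\times[\bar y,1]$, we have $\inf c_1>0$ and either
\[
\text{(a)}\quad g_1<h_1\qquad\text{or}\qquad\text{(b)}\quad c_2<0 .
\]
The same holds near $y=0$ with the firms exchanged.
\end{enumerate}
\end{assumption}

In case (a) firm~1 has a first-mover advantage and prefers even a tie to following, as it does when ties are broken by a coin toss. In case (b) firm~2 gains from delay. The extreme states may be far from the current one: the expected time that $Y$ needs to reach them is of order $\varepsilon^{-2}$.

\section{An Informal Account of the Results}\label{sec:informal}

This section is motivation only. Consider first a base game with finite $E$, in which firm $i$ moves at a rate $\lambda_i(Z_t)$. Let $U^i$ be the amount by which its value falls short of the follower value. Then
\[
(r-\mathcal L+\lambda_1+\lambda_2)\,U^i=f_i+\lambda_ig_i,\qquad i=1,2 .
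\]
Both firms face the same operator, and reversibility makes it symmetric. Hence
\[
\ip{f_2+\lambda_2g_2}{U^1}=\ip{f_1+\lambda_1g_1}{U^2}.
\]
On the left is an average of firm~1's losses, with nonnegative weights that firm~1 does not control. On the right the same is true for firm~2. So a best reply by either firm lowers one and the same number. In equilibrium that number equals a constant minus $\E(V^1,V^2)$.

It is convenient to work with the gains $p=V^1-Rc_1$ and $q=V^2-Rc_2$ over moving at once. Up to a constant, $\E(V^1,V^2)$ is then
\begin{equation}\label{eq:Phi}
\Phi(p,q):=\E(p,q)+\ip{c_1}{q}+\ip{c_2}{p}.
\end{equation}
If $E$ is a single point and $c_1,c_2>0$, then $\Phi=c_1g_2$ when firm~1 leads and $\Phi=c_2g_1$ when firm~2 leads. So the maximizer lets the firm with the larger ratio $c_i/g_i$ lead, as in the comparison of Nash products by \citet{HS88}.

Now let $Y$ move. Where $Y$ is very high, firm~1 moves at once. Slightly below, firm~2 therefore holds out. Knowing this, firm~1 moves in some further states, and so on. In the rescaled coordinate $s=y/\varepsilon$, this process can come to a halt only at a stationary front $(p(s),q(s))$ that joins two equilibria of the base game. Along such a front the quantity
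\begin{equation}\label{eq:H}
H(s):=\Phi\bigl(p(s),q(s)\bigr)-\tfrac12\ip{p'(s)}{q'(s)}
\end{equation}
is formally constant, and on either side of the front it reduces to $\Phi$. A front can therefore only join equilibria with the same value of $\Phi$, and nothing halts the advance of a unique maximizer.

\section{Formal Analysis of Equilibrium Selection}\label{sec:formal}

We define the timing game in Section~\ref{subsec:game} and describe best replies in Section~\ref{subsec:reply}. The dynamic Nash product is studied in Section~\ref{subsec:nash} and the contagion process in Section~\ref{subsec:front}. The two are combined in Section~\ref{subsec:select}.

\subsection{Timing Games: Strategies and Gains}\label{subsec:game}

We use the mixed strategies of \citet{RS17}, without the extensions of \citet{FT85}. The filtration $(\F_t)$ satisfies the usual conditions and $X$ is strong Markov with respect to it. It may carry additional public signals. For a base game, read $X=Z$.

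\begin{definition}
A \emph{strategy} for firm $i$ assigns to each stopping time $\vartheta$ an adapted, right-continuous, nondecreasing process $G_i^\vartheta$ with values in $[0,1]$ that vanishes before $\vartheta$. For stopping times $\vartheta\le\sigma$ and for $t\ge\sigma$ we require
\[
G_i^\vartheta(t)=G_i^\vartheta(\sigma-)+\bigl(1-G_i^\vartheta(\sigma-)\bigr)G_i^\sigma(t).
\]
A pair of strategies is a \emph{subgame perfect equilibrium} if at no $\vartheta$ can a firm raise its conditional expected payoff by replacing $G_i^\vartheta$ with another such process.
\end{definition}

In the subgame at $\vartheta$, firm $i$ plans to move at $\tau_i=\inf\{t\mid G_i^\vartheta(t)>\upsilon_i\}$, where $\upsilon_1,\upsilon_2$ are independent uniform random variables. Put $T=\tau_1\wedge\tau_2$, and let $\pi_i=G_i^\vartheta(\vartheta)$ be the probability of moving at once. The \emph{gain} $W^i_\vartheta$ is the expected payoff of firm $i$ less $L^i_\vartheta$, in units of time $\vartheta$. It is bounded in absolute value by a constant $K$ that does not depend on $\varepsilon$. By the consistency requirement, for any stopping time $\sigma\ge\vartheta$,
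\begin{equation}\label{eq:dpp}
W^i_\vartheta=\Ex\Bigl[-\int_\vartheta^{T\wedge\sigma}e^{-r(t-\vartheta)}c_i(X_t)\,dt+e^{-r(T\wedge\sigma-\vartheta)}\bigl(\xi_i\indi{T<\sigma}+W^i_\sigma\indi{T\ge\sigma}\bigr)\Bigm|\F_\vartheta\Bigr],
\end{equation}
where $\xi_i=g_i(X_T)\indi{\tau_j<\tau_i}+h_i(X_T)\indi{\tau_j=\tau_i}$. Firm $i$ can also wait until $\sigma$ and then follow $G_i^\sigma$. In equilibrium, therefore,
\begin{equation}\label{eq:wait}
W^i_\vartheta\ge\text{the right side of \eqref{eq:dpp} with $T=\tau_j$ and $\xi_i=g_i(X_{\tau_j})$.}
\end{equation}
We say that firm~2 \emph{avoids} a set $O$ if the event $\{\tau_2\le\tau_1,\ X_{\tau_2}\in O\}$ is null in every subgame.

\begin{lemma}\label{lem:spe}
Fix a subgame perfect equilibrium and stopping times $\vartheta\le\sigma$.
\begin{enumerate}
\item $W^i_\vartheta\ge\pi_j\max(g_i,h_i)(X_\vartheta)$.
\item Let $g_2>0$ on a Borel set $O$, and suppose that $W^2_\rho>0$ on $\{X_\rho\in O\}$ for every stopping time $\rho$. Then firm~2 avoids $O$.
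\item Let $u\ge0$ be bounded and $\eta>0$, and let $e^{-rt}u(X_t)-\int_0^te^{-rs}(c_1-\eta)(X_s)\,ds$ be a right-continuous supermartingale on $[\vartheta,\sigma]$. If $W^1_\sigma\le u(X_\sigma)$, and $g_1(X_T)\le u(X_T)$ on $\{\tau_2=T<\sigma\}$, then
\[
W^1_\vartheta\le u(X_\vartheta)-\eta\Delta,\qquad\Delta:=\Ex\Bigl[\int_\vartheta^{T\wedge\sigma}e^{-r(t-\vartheta)}\indi{t<\zeta}\,dt\Bigm|\F_\vartheta\Bigr].
\]
On $\{\vartheta<\sigma\wedge\zeta\}$, $\Delta=0$ implies $(1-\pi_1)(1-\pi_2)=0$.
\item Let $u$ be bounded, and let $e^{-rt}u(X_t)-\int_0^te^{-rs}c_2(X_s)\,ds$ be a right-continuous submartingale on $[\vartheta,\sigma]$. If $W^2_\sigma\ge u(X_\sigma)$, and $u(X)\le g_2(X)$ on $[\vartheta,\sigma)$, then $W^2_\vartheta\ge u(X_\vartheta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Moving at $\vartheta$ yields $\pi_jh_i(X_\vartheta)$, and the gain from moving at $\vartheta+1/n$ tends to $\pi_jg_i(X_\vartheta)$. This gives (i).

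For (ii), the gain of firm~2 is the average over $x\in(0,1)$ of the gains from the stopping times $\rho=\inf\{t\mid G_2^\vartheta(t)>x\}$, so almost all of these are optimal. Given $\tau_1\ge\rho$, moving at $\rho$ yields $G_1^\rho(\rho)h_2(X_\rho)$, while switching to $G_2^\rho$ yields $W^2_\rho$. On $\{X_\rho\in O\}$ the latter is strictly larger, by the hypothesis if $G_1^\rho(\rho)=0$ and by (i) otherwise. So $\{\tau_1\ge\rho,\ X_\rho\in O\}$ is null for almost every $x$.

Parts (iii) and (iv) follow from \eqref{eq:dpp} and \eqref{eq:wait} by optional sampling, using $h_1\le g_1^+$ in (iii).
\end{proof}

\subsection{Best Replies in the Base Game}\label{subsec:reply}

We need the following facts about regular Dirichlet forms \citep[Sections 1.4, 2.1--2.3, 4.2, 4.4, 5.1 and 5.4]{FOT11}.
\begin{enumerate}[label=(D\arabic*)]
\item $\D$ is a lattice, $\E(u^+)\le\E(u)$, and $\E(u,v)\le0$ whenever $u\wedge v=0$. In particular $\E(u^+)\le\E(u,u^+)$.
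\item Each $u\in\D$ has a quasi-continuous version, which we always use, and $t\mapsto u(Z_t)$ is right-continuous. An inequality between such versions that holds $m$-a.e.\ holds outside an exceptional set. A sequence converging in $\D$ has a subsequence converging outside an exceptional set.
\item A positive continuous linear functional on $\D$ is integration against a measure, said to have finite energy. Such a measure charges no exceptional set, and exceptional sets are a.s.\ never visited if the initial law has finite energy.
\item For $u\in\D$ define the functional $\mu_i(u):=\E(u,\cdot)+\ip{c_i}{\cdot}$, and call $u$ an \emph{$i$-supersolution} if $\mu_i(u)\ge0$. The minimum of two $i$-supersolutions is again one. If $u$ is a bounded $i$-supersolution, then $e^{-rt}u(Z_t)-\int_0^te^{-rs}c_i(Z_s)\,ds$ is a supermartingale, and it is a martingale until $Z$ enters a Borel set that carries $\mu_i(u)$. If $\mu_i(u)\ge0$ holds only on test functions supported in an open set, the same is true until $Z$ leaves that set.
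\end{enumerate}
Pointwise statements about elements of $\D$ are understood up to exceptional sets, and we identify a density $\nu$ with the measure $\nu\,dm$. Note that $\mu_i(g_i)=f_i$, so $g_i$ is an $i$-supersolution.

\begin{lemma}[Comparison]\label{lem:comp}
Let $w$ be an $i$-supersolution and $u\in\D$. If $\mu_i(u)$ is bounded above by a measure of finite energy carried by $\{u\le w\}$, then $u\le w$.
\end{lemma}

\begin{proof}
For $e=(u-w)^+$ we have $\E(e)\le\E(u-w,e)=\ip{\mu_i(u)-\mu_i(w)}{e}\le0$.
\end{proof}

A firm whose gain is $v$ is willing to move on $\{v=0\}$. The next lemma gives its rival's gain from a best reply. The bound on $\nu$ is of Lewy--Stampacchia type.

\begin{lemma}\label{lem:reply}
Let $0\le v\in\D$. Among the nonnegative $i$-supersolutions that are at least $g_i$ on $\{v=0\}$ there is a least one, $u=B_iv$. It satisfies $u\le g_i$ and $\mu_i(u)=\nu+\kappa$, where $\nu$ is a density with $0\le\nu\le c_i^+$ carried by $\{u=0\}$, and $\kappa\ge0$ is carried by $\{v=0\}$. The map $B_i$ reverses order.
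\end{lemma}

\begin{proof}
Let $u$ minimize the strictly convex functional
\[
Q(u)=\tfrac12\E(u)+\ip{c_i^+}{u^+}-\ip{c_i^-}{u}
\]
over the closed convex set $\mathcal K=\{u\in\D\mid u\ge g_i\text{ on }\{v=0\}\}$. Since $Q(u^+)\le Q(u)$, we have $u\ge0$. By the sum rule for subdifferentials there is a measurable $\theta\colon E\to[0,1]$, equal to $1$ on $\{u>0\}$, such that $\kappa:=\E(u,\cdot)+\ip{\theta c_i^+-c_i^-}{\cdot}$ satisfies $\ip{\kappa}{w-u}\ge0$ for all $w\in\mathcal K$. Hence $\kappa\ge0$, and $w=u\pm v$ gives $\ip{\kappa}{v}=0$. Put $\nu=(1-\theta)c_i^+$.

If $w\in\mathcal K$ is a nonnegative $i$-supersolution, then $u\wedge w\in\mathcal K$. So $\nu+\kappa$ annihilates $(u-w)^+$, and $u\le w$ by Lemma~\ref{lem:comp}. This applies in particular to $w=g_i$. The last claim follows from minimality.
\end{proof}

\subsection{The Dynamic Nash Product}\label{subsec:nash}

\begin{definition}\label{def:sol}
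A \emph{solution} of a base game is a pair $(p,q)\in\D^2$ with $0\le p\le g_1$ and $0\le q\le g_2$ such that $\mu_1(p)=\nu_1+\kappa_1$ and $\mu_2(q)=\nu_2+\kappa_2$, where $0\le\nu_i\le c_i^+$, $\kappa_i\ge0$, and
\begin{align*}
&\nu_1\text{ is carried by }\{p=0,\ q=g_2\}, &&\kappa_1\text{ is carried by }\{q=0\},\\
&\nu_2\text{ is carried by }\{q=0,\ p=g_1\}, &&\kappa_2\text{ is carried by }\{p=0\}.
\end{align*}
A solution is \emph{pure} if $p=B_1q$ and $q=B_2p$. A \emph{maximizer} is a solution at which $\Phi$ of \eqref{eq:Phi} is largest among all solutions.
\end{definition}

By Lemma~\ref{lem:reply}, any pair with $p=B_1q$ and $q=B_2p$ is a solution. It is also the pair of gains in a subgame perfect equilibrium, in which firm~1 moves on entering $\{p=0\}$ and firm~2 on entering $\{q=0\}$. Indeed, these sets are disjoint because $g_i>0$. By (D4) the proposed strategies yield $p$ and $q$, and no deviation yields more. The wider class of solutions leaves room for randomization, as in Section~\ref{sec:symm}, and it is closed under the limits that we shall take. We will often use the identities
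\[
\Phi(p,q)=\ip{\mu_1(p)}{q}+\ip{c_2}{p}=\ip{\mu_2(q)}{p}+\ip{c_1}{q}.
\]

\begin{theorem}\label{thm:max}
Under Assumption~\ref{ass:Z}, every base game has a pure maximizer.
\end{theorem}

\begin{proof}
Let $\mathcal A_i$ be the set of pairs $(u,\nu)$ with $u\in\D$, $0\le u\le g_i$, $0\le\nu\le c_i^+$, $\ip{\nu}{u}=0$ and $\kappa:=\mu_i(u)-\nu\ge0$. Define
\[
\Lambda_i(u,\nu):=\ip{c_j}{u}+\ip{\nu}{g_j}.
\]
Take $(p,\nu)\in\mathcal A_1$ and let $q=B_2p$, with density $\nu'$ from Lemma~\ref{lem:reply}. Then $(q,\nu')\in\mathcal A_2$. Since $q=g_2$ on $\{p=0\}$, and $\mu_2(q)-\nu'$ is carried by that set,
\begin{equation}\label{eq:chain}
\Lambda_1(p,\nu)+\ip{\kappa}{q}=\Phi(p,q)=\Lambda_2(q,\nu')-\ip{\nu'}{g_1-p}.
\end{equation}
Thus $\Lambda_1(p,\nu)\le\Phi(p,q)\le\Lambda_2(q,\nu')$. The same holds with the firms exchanged, so $\Lambda_1$ and $\Lambda_2$ have a common supremum $\Phi^*$. Any solution has $\Phi(p,q)=\Lambda_1(p,\nu_1)\le\Phi^*$.

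The supremum is attained. On $\mathcal A_1$ we have $\ip{\mu_1(p)}{g_1-p}\ge0$, which bounds $\E(p)$. Along a maximizing sequence we may thus assume that $p$ converges weakly in $\D$ and strongly in $L^2(m)$, and that $\nu$ converges weakly in $L^2(m)$. The constraints and the value of $\Lambda_1$ pass to the limit.

Let $(p_0,\nu)$ attain $\Phi^*$, and put $q=B_2p_0$ and $p=B_1q$. By \eqref{eq:chain}, $\ip{\kappa}{q}=0$. So $\mu_1(p_0)$ is carried by $\{p_0=0\}\cup\{q=0\}$, and Lemma~\ref{lem:comp} gives $p_0\le p$. Again by \eqref{eq:chain}, $(q,\nu')$ maximizes $\Lambda_2$, so the same argument gives $q\le B_2p$. But $B_2p\le B_2p_0=q$. Hence $(p,q)$ is a pure solution, and $\Phi(p,q)=\Lambda_2(q,\nu')=\Phi^*$.
\end{proof}

We record two consequences of the proof. First, \eqref{eq:chain} shows that
\begin{equation}\label{eq:kappa}
\text{for any maximizer $(p,q)$, the measure $\kappa_1$ is carried by $\{B_2p=0\}$.}
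\end{equation}
Second, if $q$ is a 2-supersolution with $0\le q\le g_2$, and if $p\le B_1q$, then
\begin{equation}\label{eq:upper}
\Phi(p,q)\le\Phi(B_1q,q)\le\Lambda_1(B_1q,\nu)\le\Phi^*,
\end{equation}
where $\nu$ is the density belonging to $B_1q$.

Maximizers respond monotonically to incentives. For base games on the same state process, write $\Gamma\prec\Gamma'$ if $c_1<c_1'$, $c_2>c_2'$, $g_1\ge g_1'$ and $g_2\le g_2'$.

\begin{proposition}\label{prop:order}
Let $\Gamma\prec\Gamma'$ have maximizers $(p,q)$ and $(p',q')$, at least one of which is pure. Then $p\ge p'$ and $q\le q'$.
\end{proposition}

\noindent{\it Proof:} See the appendix.

\begin{proposition}\label{prop:generic}
Under Assumptions~\ref{ass:Z} and~\ref{ass:Y}, choose a pure maximizer $(p_y,q_y)$ of $\Gamma_y$ for each $y\in J$. The set $J^*$ of those $y\in J$ at which the maximizer is unique has a countable complement in $J$. The map $y\mapsto(p_y,q_y)\in L^2(m)^2$ is continuous at every point of $J^*$.
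\end{proposition}

\noindent{\it Proof:} See the appendix.

\subsection{Contagion}\label{subsec:front}

Fix a base game with a unique maximizer $(p^*,q^*)$, which is then pure. We let its firms also observe an independent standard Brownian motion $S$, which does not affect payoffs. For an interval $I$ put
\[
\V(I)=L^2(I;\D)\cap H^1\bigl(I;L^2(m)\bigr),\qquad\hE(u,v)=\int_I\Bigl(\E(u,v)+\tfrac12\ip{u'}{v'}\Bigr)ds,
\]
where a prime denotes $\partial/\partial s$. Then $\hE$ on $\V(\R)$ is the regular Dirichlet form of $(Z,S)$, including discounting. The subspace $\V_0(I)$ of functions vanishing at the ends of $I$ belongs to the process killed on leaving $E\times I$. Functions on $E$ are regarded as constant in $s$. We define $\hat\mu_i(u)$ and supersolutions as before, with test functions in $\V_0(I)$.

Lemmas~\ref{lem:comp} and~\ref{lem:reply} carry over with the same proofs. In Lemma~\ref{lem:comp} one assumes $u\le w$ at both ends of $I$. In Lemma~\ref{lem:reply} one prescribes boundary values between $0$ and $g_i$, and one has to check that $\mathcal K$ is nonempty. The resulting reply $\hat B_iv$ is least among the admissible supersolutions whose boundary values are at least the prescribed ones.

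For $\ell>2$ we iterate best replies on $E\times(0,\ell)$. We start from $q_0=0$ and put
\begin{equation}\label{eq:iter}
\begin{aligned}
v_k&=(s-1)^+\bigl(q_k+(s-\ell+1)^+q^*\bigr),\\
p_{k+1}&=\hat B_1v_k&&\text{with boundary values $g_1$ at $0$ and $p^*$ at $\ell$,}\\
q_{k+1}&=\hat B_2p_{k+1}&&\text{with boundary values $0$ at $0$ and $q^*$ at $\ell$.}
\end{aligned}
\end{equation}
In words, firm~1 always expects firm~2 to move when $s\le1$, and it expects firm~2 to play as in the maximizer when $s>\ell-1$. In between, it initially expects firm~2 to move everywhere. The next result says that the maximizer nevertheless takes over, except within a bounded distance of the lower end.

\begin{proposition}\label{prop:front}
The iteration \eqref{eq:iter} is well defined. As $k\to\infty$, $p_k$ decreases to some $p^\ell\ge p^*$ and $q_k$ increases to some $q^\ell\le q^*$, with weak convergence in $\V((0,\ell))$. Moreover,
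\[
\lim_{s\to\infty}\ \sup_{\ell>s}\ \Bigl(\|p^\ell(s)-p^*\|_{L^2(m)}+\|q^\ell(s)-q^*\|_{L^2(m)}\Bigr)=0 .
\]
\end{proposition}

\noindent{\it Proof:} See the appendix.

\subsection{The Selected Equilibrium}\label{subsec:select}

We can now prove the main result. It concerns all subgame perfect equilibria, so strategies may be mixed and may depend on the history and on public signals.

\begin{theorem}\label{thm:select}
Let Assumptions~\ref{ass:Z} and~\ref{ass:Y} hold. Let $y\in J$ be such that $\Gamma_y$ has a unique maximizer $(p_y,q_y)$, which is the case for all but countably many $y\in J$. Start the perturbed game from $Y_0=y$. Then for every $\beta>0$ there is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every subgame perfect equilibrium satisfies
\[
\Ex\bigl|W^1_0-p_y(Z_0)\bigr|+\Ex\bigl|W^2_0-q_y(Z_0)\bigr|<\beta .
\]
\end{theorem}

\begin{proof}
Take $y_0\in J^*$ with $y_0<y$. Write $c_i^0,g_i^0$ for the data of $\Gamma_{y_0}$ and $(p^*,q^*)$ for its maximizer. We may assume $\bar y>y$. Choose $\delta>0$ so that
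\[
y_1:=y_0+2\delta<y\qquad\text{and}\qquad y_2:=\bar y+\delta<1 .
\]
Choose $\eta>0$ so that $c_1\ge c_1^0+2\eta$ on $E\times[y_0+\delta,1]$ and $c_1\ge2\eta$ on $E\times[\bar y,1]$. Let $\varepsilon$ be so small that $\varepsilon^2K\le\eta\delta^2$ and $\varepsilon<\min(1-y_2,\,y_2-y_1)$. Fix an equilibrium. Statements about a subgame $\vartheta$ refer to the event $\{\vartheta<\zeta\}$.

On $E\times[y_0,1]$ we have $g_1\le g_1^0$, $g_2\ge g_2^0>0$ and $c_2\le c_2^0$. In particular $W^2\ge0$ there, by Lemma~\ref{lem:spe}(i). We shall use the barriers
\[
\psi_x(w)=K\delta^{-2}\bigl((x+\delta-w)^+\bigr)^2,\qquad w\in[x,1],
\]
for $x=y_0+\delta$ and $x=\bar y$. They satisfy $\psi_x(x)=K$ and $\frac12\varepsilon^2\psi_x''\le\eta$, and they vanish on $[x+\delta,1]$, so reflection at $1$ does not affect them.

\emph{Step 1: the lower end.} Apply Lemma~\ref{lem:spe}(iii) with $u=g_1^0+\psi_{y_0+\delta}$, up to the time at which $Y$ reaches $y_0+\delta$. This gives
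\begin{equation}\label{eq:low}
W^1_\vartheta\le g_1^0(Z_\vartheta)\qquad\text{on }\{Y_\vartheta\ge y_1\}.
\end{equation}

\emph{Step 2: the upper end.} We show that $\pi_1=1$ on $\{Y_\vartheta\ge y_2\}$. Let $\sigma$ be the first time from $\vartheta$ on at which $Y\le\bar y$.

In case (b) of Assumption~\ref{ass:Y}, \eqref{eq:wait} gives $W^2_\vartheta>0$ whenever $Y_\vartheta>\bar y$. Indeed, until $\sigma$ firm~2 either becomes follower or earns the positive flow $-c_2$. So firm~2 avoids $E\times(\bar y,1]$. On $\{Y_\vartheta\ge y_2\}$ we then have $\pi_2=0$, and Lemma~\ref{lem:spe}(i) and (iii) with $u=\psi_{\bar y}$ give $0\le W^1_\vartheta\le-\eta\Delta$. Hence $\pi_1=1$.

In case (a) we have $g_1<h_1\le0$ before $\sigma$, so $\xi_1\le0$ on $\{T<\sigma\}$. We repeat the estimate of Lemma~\ref{lem:spe}(iii) with $u=\psi_{\bar y}$, but retain $\xi_1$ on $\{\tau_2=\vartheta\}$. On $\{Y_\vartheta\ge y_2\}$ this gives
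\[
\pi_2h_1(X_\vartheta)\le W^1_\vartheta\le\pi_2\bigl(\pi_1h_1+(1-\pi_1)g_1\bigr)(X_\vartheta)-\eta\Delta .
\]
Thus $\pi_2(1-\pi_1)=0$ and $\Delta=0$, and again $\pi_1=1$.

In both cases we conclude that
\begin{equation}\label{eq:high}
W^1_\vartheta\le0\quad\text{and}\quad W^2_\vartheta\ge g_2^0(Z_\vartheta)>0\qquad\text{on }\{Y_\vartheta\ge y_2\}.
\end{equation}

\emph{Step 3: contagion.} Put $S=(Y-y_1)/\varepsilon$ and $\ell=1+(y_2-y_1)/\varepsilon$. Inside $(0,\ell)$, $S$ is a standard Brownian motion. Let $p_k,q_k,v_k$ be given by \eqref{eq:iter} for $\Gamma_{y_0}$. We extend $p_k$ and $q_k$ by their boundary values and regard all three as functions of $X$. The initial law $m\otimes\delta_{S_0}$ has finite energy, because evaluation at $S_0$ is continuous from $\V(\R)$ to $L^2(m)$. So (D2)--(D4) apply.

We claim that, for all $k\ge0$ and all $\vartheta$,
\begin{equation}\label{eq:ind}
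W^2_\vartheta\ge q_k(X_\vartheta)\quad\text{and}\quad W^1_\vartheta\le p_{k+1}(X_\vartheta)\qquad\text{on }\{0<S_\vartheta<\ell\}.
\end{equation}
The first inequality holds for $k=0$. Suppose that it holds for some $k$. At a point of the strip where $v_k>0$, either $q_k>0$ or $s>\ell-1$. By \eqref{eq:high} and Lemma~\ref{lem:spe}(ii), firm~2 therefore avoids $\{v_k>0\}$. On $\{v_k=0\}$ we have $p_{k+1}=g_1^0\ge g_1$. When $S$ leaves $(0,\ell)$ we have $W^1\le p_{k+1}$, by \eqref{eq:low} and \eqref{eq:high}. So Lemma~\ref{lem:spe}(iii) gives
\[
W^1_\vartheta\le p_{k+1}(X_\vartheta)-\eta\Delta,
\]
which contains the second inequality in \eqref{eq:ind}.

Where $p_{k+1}(X_\vartheta)=0$ we have $v_k(X_\vartheta)>0$, hence $\pi_2=0$ and $W^1_\vartheta\ge0$. This forces $\Delta=0$ and $\pi_1=1$. Therefore $W^2_\vartheta\ge g_2^0(Z_\vartheta)=q_{k+1}(X_\vartheta)$ at such states.

Now start anywhere in the strip, and let $\sigma$ be the first time at which $p_{k+1}q_{k+1}=0$ or $S\notin(0,\ell)$. In each of these cases $W^2_\sigma\ge q_{k+1}(X_\sigma)$. The measure $\hat\mu_2(q_{k+1})$ is carried by $\{p_{k+1}q_{k+1}=0\}$. By (D4) and $c_2\le c_2^0$, Lemma~\ref{lem:spe}(iv) applies with $u=q_{k+1}$. It gives $W^2_\vartheta\ge q_{k+1}(X_\vartheta)$, which completes the induction.

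\emph{Step 4: limits.} Let $k\to\infty$ in \eqref{eq:ind} at $\vartheta=0$. As $\varepsilon\to0$ we have $S_0=(y-y_1)/\varepsilon\to\infty$, so Proposition~\ref{prop:front} gives
\[
\Ex\bigl(W^1_0-p_{y_0}(Z_0)\bigr)^++\Ex\bigl(q_{y_0}(Z_0)-W^2_0\bigr)^+\to0,
\]
uniformly over equilibria. Exchanging the firms and replacing $Y$ by $1-Y$ gives the opposite bounds in terms of any $y_0'\in J^*$ with $y_0'>y$. Finally let $y_0\uparrow y$ and $y_0'\downarrow y$, and use Proposition~\ref{prop:generic}.
\end{proof}

\begin{remark}\label{rem:exist}
Theorem~\ref{thm:select} does not assert that every perturbed game has an equilibrium. However, $X$ is again a symmetric process with compact resolvent. Whenever the perturbed game is itself a base game on $E\times[0,1]$, an equilibrium therefore exists by Theorem~\ref{thm:max}.

Any base game $\Gamma$ with $\inf f_i\ge2\delta>0$ for both firms has a perturbation of this kind. Take $k>2\max_i\sup|c_i|$, and a nonincreasing $\varphi\in C^2[0,1]$ with $\varphi'(0)=0$, $\varphi=0$ on $[\frac12,1]$ and $\varphi(y)\ge k(\frac12-y)-\delta$. Put
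\[
c_1(z,y)=c_1(z)+k(y-\tfrac12),\qquad g_1(z,y)=g_1(z)+\varphi(y)R1(z),\qquad h_1(z,y)=h_1(z),
\]
and define the data of firm~2 in the same way with $1-y$ in place of $y$. Then Assumption~\ref{ass:Y} holds with $J=(0,1)$ and $\Gamma_{1/2}=\Gamma$. The flow $f_1$ of the perturbed game is $f_1(z)+k(y-\frac12)+\varphi(y)-\frac12\varepsilon^2\varphi''(y)R1(z)$. It is nonnegative for small $\varepsilon$, and the same holds for firm~2.
\end{remark}

\section{A Two-State Example}\label{sec:example}

Let $Z$ switch between two states $A$ and $B$ at rate $\lambda\in(0,2]$, and let $m$ be uniform. We list values in the order $(A,B)$ and take $g_1=g_2\equiv1$, $c_1=(4,1)$ and $c_2=(2,2)$. The static rule of Section~\ref{sec:informal} would let firm~1 lead in $A$ and firm~2 in $B$.

Because $c_i>0$, a firm whose rival never moves will move at once in both states. So in a pure solution some firm moves in each state, which leaves the four candidates in Table~\ref{tab:ex}. The entries follow from
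\[
\E(p,q)=\tfrac r2(p_Aq_A+p_Bq_B)+\tfrac\lambda2(p_A-p_B)(q_A-q_B).
\]

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Leader in $A$ & Leader in $B$ & Equilibrium for & $\Phi$\\
\midrule
1 & 1 & $\lambda\le2$ & $5/2$\\
2 & 2 & $\lambda\le2$ & $2$\\
1 & 2 & $\lambda\le2$ & $3-\lambda/2$\\
2 & 1 & $\lambda\le1$ & $3/2-\lambda/2$\\
\bottomrule
\end{tabular}
\caption{Pure solutions and their dynamic Nash products.}
\label{tab:ex}
\end{table}

For $\lambda\ne1$ there is a single pure maximizer, and it is the only maximizer. Indeed, the proof of Theorem~\ref{thm:max} shows that any maximizer lies below it in both components. In each state the designated leader then has gain zero. Its measure $\mu_i$ is positive there, unless $\lambda=2$ and the rival's gain in the other state is maximal, a case that does not arise for the maximizer. By \eqref{eq:kappa} this mass belongs to $\nu_i$, so the rival's gain equals $1$.

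For $\lambda<1$ the selection agrees with the static rule. For $1<\lambda\le2$ the static assignment is still an equilibrium, but it is not selected. Firm~1 then leads in both states, including the one in which waiting costs it half as much as its rival. The reason is the second term of $\E$, which charges $\lambda/2$ for a change of leader. Without the slow factor this game has at least three pure equilibria, with different payoffs. With it, only one payoff pair survives in the limit.

\section{Differences between Frozen and Moving Factors for Symmetric Firms}\label{sec:symm}

Consider a symmetric base game with data $c,f,g$, such as the one in Remark~\ref{rem:ST}, and drop the firm indices. Let $p^\circ=Bg$ be the gain from a best reply to a rival that never moves. Then $Rc+p^\circ$ is the value of stopping the leader payoff no later than $\zeta$, which is the constrained stopping problem of \citet{ST15}. The measure $\nu^\circ=\mu(p^\circ)$ is a density carried by the stopping region $\{p^\circ=0\}$.

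With the slow factor frozen, there are two natural ways to play. The firms can mix, as in the equilibrium of Steg and Thijssen, whose gains form the solution $(p^\circ,p^\circ)$ with $\nu_i=0$ and $\kappa_i=\nu^\circ$. Alternatively, firm~1 can lead and firm~2 can never move, which gives $(p^\circ,q^\circ)$ with $q^\circ=Bp^\circ$.

\begin{proposition}\label{prop:symm}
In a symmetric base game, $(p^\circ,q^\circ)$ is a pure maximizer, and
\[
\Phi(p^\circ,q^\circ)-\Phi(p^\circ,p^\circ)=\ip{\nu^\circ}{g}.
\]
If Assumption~\ref{ass:Y} holds and $\Gamma_{y^\circ}$ is symmetric for some $y^\circ\in J$, then for every $y\in J$ with $y>y^\circ$ the game $\Gamma_y$ has only one pure maximizer. In it firm~2 never moves and firm~1 solves its constrained stopping problem.
\end{proposition}

\noindent{\it Proof:} See the appendix.
\medskip

So the mixed equilibrium fails to maximize $\Phi$ whenever $\nu^\circ\ne0$, that is, whenever there is any attrition. By Theorem~\ref{thm:select}, at all but countably many $y>y^\circ$ in $J$, however close to $y^\circ$, the limiting payoffs are those of firm~1 leading. Below $y^\circ$ the roles are reversed. The boundary of the constrained stopping problem thus keeps its significance. With a frozen factor it marks the start of attrition in the mixed equilibrium. With a slowly moving factor it is the investment trigger of the firm that is slightly more eager.

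\section{Concluding Remarks}\label{sec:concl}

We have shown that a reversible war of attrition with supermartingale follower payoffs has a distinguished equilibrium, which maximizes a dynamic Nash product and is unique at all but countably many points of a monotone family. A slowly moving second factor with decisive extreme states drives the payoffs of all subgame perfect equilibria to it. Both the trigger and the identity of the leader are then determined by a variational problem.

Our convergence result concerns payoffs, averaged over the initial state, and gives no rate. Reversibility, the restriction to two firms and the finiteness of $m$ are all used in the definition of $\Phi$. It would be interesting to know what a slow factor selects when the state is not reversible, and whether a renormalized product can handle geometric Brownian motion without truncation. Another open case is that of base games in which the firms' first-mover advantages begin at different boundaries.

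\appendix
\section{Appendix}

\subsection{Two Auxiliary Facts}

For $\varphi,e\in\D$ and $\psi_n=(\varphi-ne)^+$, (D1) gives $\E(\psi_n)\le\E(\varphi-ne,\psi_n)$. Hence
\begin{equation}\label{eq:kato}
\E(\psi_n)+n\,\E(e,\psi_n)\le\E(\varphi,\psi_n)\qquad\text{and}\qquad\E(e,\psi_n)\le\frac{\E(\varphi)}{4n}.
\end{equation}
This will serve as a version of Kato's inequality.

\begin{lemma}\label{lem:strong}
Let $(u_n)$ be a monotone sequence in $\V(I)$ with $0\le u_n\le g$ for some $g\in\D$. Suppose that $\hE(u_n,\varphi)\ge-C\iint\varphi\,dm\,ds$ for all $n$ and all $0\le\varphi\in\V_0(I)$. Then $(u_n)$ converges in $\V(I')$ for every interval $I'$ with compact closure in the interior of $I$. If the $u_n$ do not depend on $s$, they converge in $\D$.
\end{lemma}

\begin{proof}
For a smooth cutoff $\chi(s)$ put $(u,w)_\chi=\int\chi^2\bigl(\E(u,w)+\frac12\ip{u'}{w'}\bigr)ds$, with seminorm $\|\cdot\|_\chi$. Testing with $\chi^2(g-u_n)$ gives
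\[
\|u_n\|_\chi^2\le(u_n,g)_\chi+\int\chi\chi'\ip{u_n'}{g-u_n}\,ds+C_1,
\]
so $\|u_n\|_\chi$ is bounded. Let $u\ge w$ be two terms of the sequence, and let $\|\cdot\|$ be the $L^2$ norm over $E\times\operatorname{supp}\chi$. Testing the inequality for $w$ with $\chi^2(u-w)$ gives $(w,u-w)_\chi\ge-C_2\|u-w\|$. Therefore
\[
\|u-w\|_\chi^2\le\|u\|_\chi^2-\|w\|_\chi^2+2C_2\|u-w\|.
\]
The sequence converges in $\|\cdot\|$ by monotonicity. So every subsequence along which $\|u_n\|_\chi$ converges is Cauchy for $\|\cdot\|_\chi$, and its limit is the pointwise one.
\end{proof}

\subsection{Proofs}

\begin{proof}[{\bf Proof of Proposition \ref{prop:order}}]
In this proof primes refer to $\Gamma'$. Exchanging both the firms and the games preserves the hypothesis and the claim, so we may assume that $(p,q)$ is pure. Write $\mu_1=\mu_1(p)$, $\mu_2=\mu_2(q)$, $\mu_1'=\mu_1'(p')$ and $\mu_2'=\mu_2'(q')$. Put
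\[
\gamma=c_1'-c_1>0,\qquad a=(p'-p)^+,\qquad e=(p-p')^+,\qquad b=(q-q')^+ .
\]
Note that
\begin{equation}\label{eq:diff}
\E(e-a,\cdot)=\gamma+\mu_1-\mu_1' .
\end{equation}

\emph{Step 1: $a\wedge b=0$.} The function $q\wedge q'=q-b$ is a 2-supersolution of $\Gamma$. Both $\mu_1(p)$ and $\mu_1(p')=\mu_1'-\gamma$ are bounded above by measures carried by the set where the respective function or $q\wedge q'$ vanishes. So Lemma~\ref{lem:comp} gives $p+a=p\vee p'\le B_1(q\wedge q')$. By \eqref{eq:upper}, $\Phi(p+a,q-b)\le\Phi(p,q)$. Symmetrically, $\Phi'(p'-a,q'+b)\le\Phi'(p',q')$. Expanding and adding, we obtain
\begin{equation}\label{eq:brackets}
\bigl[\ip{\mu_1'-\mu_1}{b}-\E(a,b)\bigr]+\bigl[\ip{\mu_2-\mu_2'}{a}-\E(a,b)\bigr]\le0 .
\end{equation}

By \eqref{eq:diff}, the first bracket equals $\ip{\gamma}{b}-\E(e,b)$. Split $b=\varphi_n+\psi_n$ with $\varphi_n=b\wedge ne$ and $\psi_n=(b-ne)^+$. We have $a\wedge\varphi_n=0$. Also $\varphi_n$ vanishes on $\{p=0\}\cup\{q=0\}$, which carries $\mu_1$. By (D1) and \eqref{eq:diff},
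\[
\E(e,\varphi_n)\le\E(e-a,\varphi_n)\le\ip{\gamma}{\varphi_n}\le\ip{\gamma}{b\indi{e>0}}.
\]
By \eqref{eq:kato}, $\limsup_n\E(e,\psi_n)\le0$. So the first bracket is at least $\ip{\gamma}{b\indi{e=0}}\ge0$. Purity has not been used so far, so by symmetry the second bracket is nonnegative too. Now \eqref{eq:brackets} shows that $b=0$ a.e.\ on $\{e=0\}\supset\{a>0\}$, and the claim follows from (D2).

\emph{Step 2: $p'\le p$.} The measure $\mu_1'$ is carried by $\{p'=0\}\cup\{q'=0\}$. Where $q'=0<q$ we have $b>0$, hence $a=0$. Where $q'=q=0$ we have $p=g_1\ge p'$ by purity. So $\mu_1'$ is carried by $\{p'\le p\}$, and Lemma~\ref{lem:comp} applies.

\emph{Step 3: $q\le q'$.} Now $a=0$. Put $\varphi=(g_2'-q')\wedge B_2'p'\ge0$. By Definition~\ref{def:sol} and \eqref{eq:kappa}, $\varphi$ vanishes $\mu_1'$-a.e. For $\psi_n=(\varphi-ne)^+$, \eqref{eq:diff} thus gives $\E(e,\psi_n)\ge\ip{\gamma}{\psi_n}$, and \eqref{eq:kato} gives
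\[
\E(\psi_n)+n\ip{\gamma}{\psi_n}\le\E(\varphi,\psi_n).
\]
So $(\psi_n)$ is bounded in $\D$ and decreases to zero a.e. It therefore tends to zero weakly, and then strongly by the same inequality. Since $\psi_n=\varphi$ on $\{e=0\}$, (D2) shows that $\varphi=0$ there.

On $\{p=0\}$ we have $p'=e=0$ and $B_2'p'=g_2'>0$, so $q'=g_2'\ge g_2$ on that set. As $q'$ is a nonnegative 2-supersolution of $\Gamma$, we conclude that $q'\ge B_2p=q$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:generic}}]
By Proposition~\ref{prop:order}, $p_y$ is nonincreasing and $q_y$ is nondecreasing in $y$. Every maximizer of $\Gamma_y$ lies between their one-sided limits at $y$. These limits agree wherever the monotone function $y\mapsto\int(q_y-p_y)\,dm$ is continuous, which proves the first claim.

Let $y\in J^*$, and let $y_n\to y$ monotonically. The functions $g_i(\cdot,y_n)$ converge in $\D$ to $g_i(\cdot,y)$, by Assumption~\ref{ass:Y}(ii). By Lemma~\ref{lem:strong}, $(p_{y_n},q_{y_n})$ converges in $\D^2$ to some $(\bar p,\bar q)$. Along a subsequence the densities $\nu_i$ converge weakly in $L^2(m)$. The carrier conditions of Definition~\ref{def:sol} can be written as
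\begin{equation}\label{eq:closed}
\ip{\nu_1}{p+g_2-q}=\ip{\mu_1(p)-\nu_1}{q}=0,
\end{equation}
and likewise for firm~2, so they pass to the limit. Thus $(\bar p,\bar q)$ is a solution of $\Gamma_y$, and $\Phi_y(\bar p,\bar q)=\lim_n\Phi^*_{y_n}$. It remains to show that this limit is at least $\Phi^*_y$.

Let $u_n$ be the reply $B_1q_y$ computed in $\Gamma_{y_n}$, with density $\nu^n$. Since $g_2(\cdot,y)\ge q_y$, and since $q_y$ vanishes on the carrier of the remaining part of $\mu_1(u_n)$,
\[
\Phi^*_{y_n}\ge\Lambda_1(u_n,\nu^n)\ge\ip{c_2(\cdot,y)}{u_n}+\ip{\nu^n}{q_y}-o(1)=\Phi_y(u_n,q_y)-o(1).
\]
The $u_n$ are bounded in $\D$, as in the proof of Theorem~\ref{thm:max}. Any weak limit $u$ is a nonnegative 1-supersolution of $\Gamma_y$. It equals $g_1(\cdot,y)$ on $\{q_y=0\}$, because the functions vanishing on that set form a closed subspace of $\D$. Hence $u\ge p_y$, and $\Phi_y(u,q_y)\ge\Phi_y(p_y,q_y)=\Phi_y^*$ because $\mu_2(q_y)\ge0$.
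\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:front}}]
\emph{Step 1: the iteration.} Suppose that $0\le q_k\le q^*$. Then
\begin{equation}\label{eq:zero}
\{q^*=0\}\cup\{s\le1\}\ \subset\ \{v_k=0\}\ \subset\ \{q_k=0\}\cup\{s\le1\},
\end{equation}
and for $s>\ell-1$ the set $\{v_k=0\}$ coincides with $\{q^*=0\}$. So $g_1+(s-\ell+1)^+(p^*-g_1)$ belongs to the constraint set for $p_{k+1}$. The measure $\mu_1(p^*)\otimes ds$ is carried by $\{p^*=0\}\cup\{q^*=0\}$, so comparison gives $p^*\le p_{k+1}$.

It follows that $\{p_{k+1}=0\}\subset\{p^*=0,\ s>1\}$. So $(s\wedge1)q^*$ belongs to the constraint set for $q_{k+1}$, and $q_{k+1}\le q^*$ by minimality. The two competitors just used do not depend on $k$. Hence the minimizers $p_k,q_k$ of $Q$ are bounded in $\V((0,\ell))$. Since replies reverse order and $q_1\ge q_0$, $q_k$ increases and $p_k$ decreases in $k$. This proves the first assertions, and the limits have the same boundary values.

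Suppose that $q_k$, and hence $v_k$, is nondecreasing in $s$. Compare $p_{k+1}(\cdot+\delta)$ with $p_{k+1}$ on $(0,\ell-\delta)$. The former is no larger at both ends, because $p^*\le p_{k+1}\le g_1$. Its measure is carried by its own zero set and by $\{v_k(\cdot+\delta)=0\}\subset\{v_k=0\}$, where $p_{k+1}=g_1$. So $p_{k+1}$ is nonincreasing in $s$. In the same way $q_{k+1}$ is nondecreasing in $s$.

Finally, compare two lengths on the shorter interval. If $q_k$ is smaller for the greater length, then so is $v_k$. Minimality and $p^*\le p_{k+1}$, $q_{k+1}\le q^*$ then show that $p_{k+1}$ is larger and $q_{k+1}$ is smaller for the greater length. By induction, $p^\ell$ is nondecreasing and $q^\ell$ is nonincreasing in $\ell$.

\emph{Step 2: fronts.} Call $(p,q)$ a \emph{front} on an interval if $p$ is nonincreasing, $q$ is nondecreasing, and the conditions of Definition~\ref{def:sol} hold there for $\hat\mu_1(p)$ and $\hat\mu_2(q)$. Writing the carrier conditions as in \eqref{eq:closed}, with a cutoff in $s$, shows that they are preserved under local convergence in $\V$.

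By Lemma~\ref{lem:strong}, $p_k$ and $q_k$ converge locally in $\V$. On $(1,\ell)$, Lemma~\ref{lem:reply} and \eqref{eq:zero} provide the following carriers. For $p_{k+1}$, the density $\nu_1$ is carried by $\{p_{k+1}=0,\ q_{k+1}=g_2\}$ and $\kappa_1$ by $\{q_k=0\}$. For $q_k$, the measure $\kappa_2$ is carried by $\{p_k=0\}$ and $\nu_2$ by $\{q_k=0\}$. On the latter set $p_{k+1}=g_1$ if $s<\ell-1$. Hence $(p^\ell,q^\ell)$ is a front on $(1,\ell-1)$. On all of $(1,\ell)$ it satisfies the conditions on $\hat\mu_1(p^\ell)$, and $\hat\mu_2(q^\ell)\ge0$.

\emph{Step 3: extension beyond $\ell$.} Write $(p,q)$ for $(p^\ell,q^\ell)$, extended by $(p^*,q^*)$ for $s\ge\ell$. Extend $\nu_1$ by the density belonging to $p^*$. We claim that, for $0\le\varphi\in\V(\R)$ with compact support in $(1,\infty)$,
\begin{equation}\label{eq:ext}
\ip{\hat\mu_2(q)}{\varphi}\ge0,\qquad\text{and}\qquad\ip{\hat\mu_1(p)}{\varphi}\le\ip{\nu_1}{\varphi}\quad\text{if $\varphi\le Cq$ for some $C$.}
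\end{equation}
Let $\theta(s)=\min\bigl(1,(\ell-s)^+/\varrho\bigr)$. Step~2 applies to the test function $\theta\varphi$. The corresponding properties of $(p^*,q^*)$ apply to $(1-\theta)\varphi$, because $q\le q^*$. What remains is, for $d=q-q^*$ and for $d=p-p^*$, the term
\[
\hE\bigl(d,(1-\theta)\varphi\bigr)=\frac1{2\varrho}\int_{\ell-\varrho}^\ell\ip{d'}{\varphi}\,ds+o(1)\qquad(\varrho\to0).
\]
The integral is nonnegative in the first case and nonpositive in the second. Letting $\varrho\to0$ gives \eqref{eq:ext}.

\emph{Step 4: the conservation inequality.} Let $\chi\ge0$ be smooth with compact support in $(1,\infty)$. For small $\delta>0$ write $p_\delta=p(\cdot-\delta)$ and $q_\delta=q(\cdot-\delta)$. Then $0\le q-q_\delta\le q$ and $p-p_\delta\le0$. By \eqref{eq:ext},
\begin{equation}\label{eq:test}
\Bigl\langle\hat\mu_1(p),\chi\,\frac{q-q_\delta}{\delta}\Bigr\rangle+\Bigl\langle\hat\mu_2(q_\delta),\chi\,\frac{p-p_\delta}{\delta}\Bigr\rangle\le\Bigl\langle\nu_1,\chi\,\frac{q-q_\delta}{\delta}\Bigr\rangle .
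\end{equation}
The right side tends to $\ip{\nu_1}{\chi q'}$ as $\delta\to0$. This is zero, because $\nu_1$ is a bounded density carried by $\{q=g_2\}$ and $q'=0$ a.e.\ on that set.

Put $\Theta=\Phi(p,q)+\frac12\ip{p'}{q'}$, a locally integrable function of $s$. By bilinearity, the left side of \eqref{eq:test} equals
\[
\int\chi(s)\,\frac{\Theta(s)-\Theta(s-\delta)}{\delta}\,ds+\frac12\int\chi'\Bigl(\Bigl\langle p',\frac{q-q_\delta}{\delta}\Bigr\rangle+\Bigl\langle q_\delta',\frac{p-p_\delta}{\delta}\Bigr\rangle\Bigr)ds .
\]
This tends to $-\int\chi'\bigl(\Theta-\ip{p'}{q'}\bigr)ds=-\int\chi'H\,ds$, with $H$ as in \eqref{eq:H}. So $H$ is nonincreasing on $(1,\infty)$ in the sense of distributions. Since $H=\Phi^*$ for $s>\ell$, we obtain
\begin{equation}\label{eq:Hbound}
H\ge\Phi^*\qquad\text{a.e.\ on }(1,\infty).
\end{equation}

\emph{Step 5: two monotone limits.} Let $\ell\to\infty$. By Step~1 and Lemma~\ref{lem:strong}, $(p^\ell,q^\ell)$ converges locally in $\V$ to a front $(p^\infty,q^\infty)$ on $(1,\infty)$. The functions $H$ converge locally in $L^1$, so the limit satisfies \eqref{eq:Hbound}.

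The shifts $(p^\infty,q^\infty)(\cdot+n)$ are monotone in $n$. So they in turn converge locally in $\V$ to a front $(\bar p,\bar q)$ that satisfies \eqref{eq:Hbound} and does not depend on $s$. Test it with functions $\chi(s)\varphi(z)$, where $\chi\ge0$ and $\int\chi=1$, and replace $\nu_i$ by $\int\chi\nu_i\,ds$. This shows that $(\bar p,\bar q)$ is a solution of the base game. Now \eqref{eq:Hbound} reads $\Phi(\bar p,\bar q)\ge\Phi^*$, so $(\bar p,\bar q)=(p^*,q^*)$ by uniqueness of the maximizer.

Thus $p^\infty(s)\downarrow p^*$ and $q^\infty(s)\uparrow q^*$ as $s\to\infty$. Since $p^*\le p^\ell(s)\le p^\infty(s)$ and $q^\infty(s)\le q^\ell(s)\le q^*$ for all $\ell>s$, the proof is complete.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:symm}}]
The function $p^\circ$ is the least nonnegative supersolution, so $q^\circ\ge p^\circ$. Moreover $q^\circ=g$ on $\{p^\circ=0\}$. Hence $q^\circ>0$ and $Bq^\circ=p^\circ$, so $(p^\circ,q^\circ)$ is a pure solution. We have $\Phi(p^\circ,q^\circ)=\ip{c}{p^\circ}+\ip{\nu^\circ}{g}$ and $\Phi(p^\circ,p^\circ)=\ip{c}{p^\circ}$, which gives the stated difference.

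Let $(p,q)$ be any pure solution. Using $\E(p,g)=\ip{f-c}{p}$ we find
\[
\Phi(p,q)=\ip{c}{p}+\ip{\mu(p)-\kappa_1}{g}=\ip{c}{g}+\ip{f}{p}-\ip{\kappa_1}{g}.
\]
For $(p^\circ,q^\circ)$ the last term is absent. By Theorem~\ref{thm:max} it therefore suffices to show that $\ip{f}{e}\le\ip{\kappa_1}{g}$ for $e=p-p^\circ\ge0$.

Put $\varphi=g-p$ and $\psi_n=(\varphi-ne)^+$. Both vanish on $\{q=0\}$, which carries $\kappa_1$. They agree on $\{p=0\}\subset\{e=0\}$, which carries $\nu_1$. Since $\psi_n\le\varphi$, \eqref{eq:kato} gives
\[
\E(e,\varphi)=\ip{\nu_1-\nu^\circ}{\varphi}\le\ip{\nu_1-\nu^\circ}{\psi_n}=\E(e,\psi_n)\le\frac{\E(\varphi)}{4n}.
\]
So $\E(e,\varphi)\le0$. As $f=\mu(g)$, we conclude that
\[
\ip{f}{e}=\ip{\mu(p)}{e}+\E(\varphi,e)\le\ip{\kappa_1}{e}\le\ip{\kappa_1}{g}.
\]

Finally, let $y>y^\circ$. By Proposition~\ref{prop:order}, any pure maximizer $(p,q)$ of $\Gamma_y$ has $q\ge q^\circ>0$. So firm~2 never moves, $p$ is the reply to the empty stopping set, and $q=B_2p$ is determined by $p$.
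\end{proof}

\end{document}
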